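# The critical window for eigenvector overlaps under perturbations with limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large diagonal matrix with regularly spaced eigenvalues is perturbed by $\varepsilon$ times a normalized random matrix whose entries are centered, have bounded moments, and are only $k$-wise independent. We ask over how many eigenvectors one must average for first order perturbation theory to predict their squared coordinates. For $\varepsilon=n^{-\gamma}$ with $0<\gamma<1/2$, $k\ge4$ and $q=\lfloor k/2\rfloor$, we prove that the prediction holds on mesoscopic windows of $n^\beta$ eigenvalues whenever
$$\beta>\beta_k:=1-2\gamma+2^{1-q}\min\Big\{2\gamma,\frac{1-2\gamma}{q-1}\Big\}.$$
This exponent cannot be lowered: for each $\beta\in(1-2\gamma,\beta_k)$, we construct $k$-wise independent sign matrices for which, with probability bounded away from zero, the prediction is wrong by a power of $n$. For $k=2,3$, the sharp condition involves the logarithm of the window.

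## 1. Introduction

Let $D_n=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ be a real diagonal matrix, let $X_n=n^{-1/2}[x_{jl}]$ be a Hermitian random matrix with centered entries, and set
$$D_n^\varepsilon:=D_n+\varepsilon X_n .$$
Write $\lambda_j^\varepsilon$ and $\mathbf u_j^\varepsilon$ for the eigenvalues and orthonormal eigenvectors of $D_n^\varepsilon$, and $\mathbf e_i$ for the canonical basis. First order perturbation theory predicts that the overlap $|\langle \mathbf u_j^\varepsilon,\mathbf e_i\rangle|^2$ is close to $\varepsilon^2|x_{ij}|^2/(n(\lambda_j-\lambda_i)^2)$.

Benaych-Georges, Enriquez and Michaïl [4] proved this prediction on average over a window of eigenvalues. We call their statement the *overlap law*. They assume independent entries with a variance profile and six moments, $\varepsilon\ll n^{-1/2}$, and windows of more than $n^{15/16}$ eigenvalues. They expect that the window can be reduced and that independence can be relaxed. Their proof is a resolvent expansion of finite order: apart from a bound on $\|X_n\|$, it uses only the joint law of boundedly many entries at a time.

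We determine how far such information can lead, by assuming only that any $k$ entries are independent. Theorem 1 gives sufficient conditions for the overlap law. For regularly spaced $\lambda_j$ and $\varepsilon\ll n^{-1/2}/\log n$, pairwise independence suffices on every mesoscopic window. For $k\ge4$, the theorem also covers much larger $\varepsilon$, on windows above the size $n^{\beta_k}$ given in the abstract.

Our main result, Theorem 2, is the matching lower bound. We build a sign matrix that couples $\mathbf e_i$ to a chain of blocks of increasing sizes. A rank one term in the last block creates a resonance, which gathers the weight of almost $n^{\beta_k}$ eigenvectors in a much smaller window. A nonlinear correction then makes this term exactly invisible to every set of $k$ entries. Theorem 3 treats $k=2,3$ by an explicit example.

Earlier results on small scales rely on much more independence. For Wigner matrices with all moments and $n^{-1/2+c}\le\varepsilon\le n^{-c}$, Benigni [5] showed that the coordinates of individual bulk eigenvectors are asymptotically Gaussian. Cipolloni, Erdős and Henheik [6] proved isotropic local laws almost down to the eigenvalue spacing for Wigner perturbations of general matrices. Local laws for correlated entries, such as [7], control cumulants of all orders. Theorem 2 shows that the overlap law on all mesoscopic scales does not survive if independence is replaced by $k$-wise independence, however large the fixed integer $k$ is. Limited independence has been studied for the semicircle law [12] and for random graphs [2]. We know of no earlier bound, in either direction, for the overlap law under this hypothesis.

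Several ingredients of the construction are borrowed. Hiding a planted structure from low degree statistics is a familiar theme [3], and rotation invariant ensembles with matching spectral moments are used for lower bounds in [10]. The asymptotic orthogonality of Wick ordered traces is close to [9], the expansion in surfaces is classical [14], and the last correction to exact $k$-wise independence is that of [1]. The new points are the resonant chain and its exact compensation across blocks of very different sizes.

Section 2 states the theorems, and Section 3 deduces the critical size of the windows. Sections 4, 5 and 6 contain the proofs. The Appendix proves a lemma on gluings of polygons.

**Notations.** We write $u_n\ll v_n$ if $u_n/v_n\to0$, and use $O_P$ and $o_P$ for bounds in probability. "With high probability" means with probability tending to one. Constants $C,c>0$ do not depend on $n$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_{HS}$.

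## 2. Main results

Fix $k\ge2$ and put $q=\lfloor k/2\rfloor$. Fix $x_0\in(0,1]$ and $E\in\mathbb R$, and put $i=\lceil nx_0\rceil$. Our hypotheses are the following.

**(a)** Any $k$ of the variables $(x_{jl})_{j\le l}$ are independent. They are centered, with variances $\sigma_n^2(j,l)$, and their moments of order $\max\{4,2q\}$ are uniformly bounded.

**(b)** There are bounded measurable functions $f$ on $(0,1]$ and $\tau$ on $\mathbb R^2$ such that
$$\eta_n:=\sup_x|\lambda_{\lceil nx\rceil}-f(x)|+\sup_{x\ne y}|\sigma_n^2(\lceil nx\rceil,\lceil ny\rceil)-\tau(f(x),f(y))|\longrightarrow0 .$$

**(c)** The image of Lebesgue measure by $f$ has a density $\rho$. The functions $\rho$ and $\tau(f(x_0),\cdot)$ are continuous at $E$, with $\rho(E)>0$ and $E\ne f(x_0)$.

For $\varepsilon=\varepsilon_n>0$ and $\alpha=\alpha_n\to0$, set
$$T:=n\varepsilon^2,\qquad L:=\log(1/\alpha),\qquad \mathcal J_n:=\{j:|\lambda_j^\varepsilon-E|<\alpha\},$$
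$$S_n:=\frac{n\varepsilon^{-2}}{\operatorname{Card}\mathcal J_n}\sum_{j\in\mathcal J_n}|\langle\mathbf u_j^\varepsilon,\mathbf e_i\rangle|^2,$$
with $S_n=0$ if $\mathcal J_n$ is empty. The **overlap law** is the convergence in probability
$$S_n\longrightarrow\frac{\tau(f(x_0),E)}{(E-f(x_0))^2}.$$

**Theorem 1.** *Assume (a), (b), (c) and $\eta_n+n^{-1}\ll\alpha\ll1$. The overlap law holds in each of the following cases:*

*(i) $k\ge2$ and $\sqrt T\,L\to0$;*

*(ii) $k\ge4$ and $\alpha\ge\varepsilon^2\,\Theta^{2^{1-q}}L^{2q}$, where $\Theta:=1+\min\{\varepsilon^{-2},T^{1/(q-1)}\}$.*

**Remark 1.** The condition in [4, Theorem 2] is $\alpha^8\gg\max\{\sqrt T,\eta_n,n^{-1/2}\}$. It is contained in case (i), which needs only pairwise independence and four moments.

The lower bounds hold in the simplest setting. In the **sign model**, $\lambda_j=j/n$, each $x_{jl}$ is uniform on $\{-1,1\}$, and $E\in(0,1)\setminus\{x_0\}$. Then (b) and (c) hold with $\eta_n\le1/n$, and the predicted limit is $(E-x_0)^{-2}$. For $k\ge4$ and $0<\gamma<1/2$, define
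$$m_*:=\min\Big\{2\gamma,\frac{1-2\gamma}{q-1}\Big\},\qquad \beta_k:=1-2\gamma+2^{1-q}m_* .\tag{1}$$

**Theorem 2.** *Let $k\ge4$, $0<\gamma<1/2$, $1-2\gamma<\beta<\beta_k$ and $\kappa_0>0$. Take $\varepsilon=n^{-\gamma}$ and $\alpha=n^{\beta-1}$. In the sign model, there are $k$-wise independent entries such that $\|\varepsilon X_n\|\to0$ in probability and*
$$S_n\ge n^{\beta_k-\beta-\kappa_0}$$
*with probability $1-o(1)$ if $k$ is even, and at least $1/2-o(1)$ if $k$ is odd.*

**Theorem 3.** *In the sign model with $E=1/2$, there are $3$-wise independent entries such that, whenever $(1+\sqrt T)/n\ll\alpha\ll1$ and $\varepsilon L\to0$,*
$$S_n=\frac{1+o(1)}{(E-x_0)^2}\Big(1+\frac{4TL^2}{1+\pi^2T}\Big).$$
*In this range of parameters, the overlap law therefore holds for these entries if and only if $\sqrt T\,L\to0$.*

**Remark 2.** Theorem 3 gives an obstruction inside the regime $\varepsilon\ll n^{-1/2}$ of [4]. For $\varepsilon=1/(\sqrt n\log n)$ and $\alpha=n^{\beta-1}$ with $0<\beta<1$, the limit of $S_n$ is $1+4(1-\beta)^2$ times the predicted one, although the entries are uncorrelated.

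## 3. Consequence for the size of the windows

Let $\varepsilon=n^{-\gamma}$ with $\gamma>0$. Call *critical exponent* the smallest $\beta_0\in[0,1]$ such that the overlap law holds with $\alpha=n^{\beta-1}$, for every $\beta\in(\beta_0,1)$ and every model satisfying (a), (b), (c) with $\eta_n=O(1/n)$. The three theorems give its value in all cases.

**Corollary 1.** *For $k=2,3$, the critical exponent is $1$ if $\gamma\le1/2$ and $0$ if $\gamma>1/2$. For $k\ge4$, it is $\beta_k$ if $\gamma<1/2$ and $0$ if $\gamma\ge1/2$.*

For example, $\varepsilon=n^{-1/4}$ gives the following values.

| $k$ | $2,3$ | $4,5$ | $6,7$ | $8,9$ | $k\to\infty$ |
|---|---|---|---|---|---|
| critical exponent | $1$ | $3/4$ | $9/16$ | $25/48$ | $1/2$ |

**Remark 3.** A bound on the operator norm does not remove the obstruction. If one adds the hypothesis $\|X_n\|=O_P(1)$, the critical exponent for $k\ge4$ and $\gamma<1/2$ is given by (1) with $m_*=\min\{\gamma,(1-2\gamma)/(q-1)\}$. This is proved in Subsection 5.5.

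**Remark 4.** Here is a heuristic for (1), in units of the level spacing. A state is coupled to a block of $K$ coordinates with strength $\sqrt{TK}$. An anomaly on that block can therefore make $\sqrt{TK}$ consecutive levels act as a single one. Moments of order $2q$ allow the initial anomaly to live on $M\approx\min\{n,T^{q/(q-1)}\}$ coordinates. To hide its alignment with row $i$, one must pass through $q-1$ intermediate blocks. Iterating $K\mapsto\sqrt{TK}$ that many times gives $T(M/T)^{2^{1-q}}=n^{\beta_k}$.

**Remark 5.** We do not decide the case $\beta=\beta_k$, and Theorem 2 makes no claim for $\beta\le1-2\gamma$. Neither is needed for Corollary 1.

## 4. Proof of Theorem 1

Put
$$V=\varepsilon X_n,\qquad G(z)=(D_n^\varepsilon-z)^{-1},\qquad G_0(z)=(D_n-z)^{-1},\qquad A_\delta=|D_n-E|+\delta .$$
Since $\eta_n\ll\alpha$ and $\rho$ is bounded near $E$, we have, for $\delta\ge\alpha$ and fixed $p\ge2$,
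$$\operatorname{Tr}A_\delta^{-1}\le CnL,\qquad \operatorname{Tr}A_\alpha^{-p}\le Cn\alpha^{1-p}.\tag{2}$$
Throughout, $z=E+\alpha\zeta$ with $\zeta$ fixed in the upper half-plane, and constants may depend on $\zeta$.

### 4.1. Reduction to a resolvent estimate

Let $w=X_n\mathbf e_i$. Let $w'$ have independent uniform entries $\pm n^{-1/2}$, independent of $X_n$.

**Lemma 1.** *Under the assumptions of Theorem 1, there are events $\Omega_n$ of high probability, depending only on $X_n$, such that for $v\in\{w,w'\}$,*
$$\alpha\,\mathbb E\big[\mathbf 1_{\Omega_n}\|G(z)v-G_0(z)v\|^2\big]\to0 .$$

We first deduce the theorem. For a vector $v$, let $\mu_v=\sum_j|\langle\mathbf u_j^\varepsilon,v\rangle|^2\delta_{\lambda_j^\varepsilon}$. The identity $(D_n^\varepsilon-\lambda_i)\mathbf e_i=\varepsilon w$ gives
$$S_n=\frac{1+o(1)}{(E-f(x_0))^2}\cdot\frac{n\,\mu_w((E-\alpha,E+\alpha))}{\operatorname{Card}\mathcal J_n}.\tag{3}$$
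By (b) and (c), the mean of
$$\operatorname{Im}z\,\|G_0(z)w\|^2=\frac1n\sum_j|x_{ji}|^2\frac{\operatorname{Im}z}{|\lambda_j-z|^2}$$
tends to $\pi\tau(f(x_0),E)\rho(E)$. By pairwise independence and (2), its variance is $O(1/(n\alpha))$. Likewise $n^{-1}\operatorname{Im}z\,\|G_0(z)\|_{HS}^2\to\pi\rho(E)$. Applying Lemma 1, and averaging over $w'$, we obtain in probability
$$\operatorname{Im}z\,\|G(z)w\|^2\to\pi\tau(f(x_0),E)\rho(E),\qquad \frac{\operatorname{Im}z}{n}\|G(z)\|_{HS}^2\to\pi\rho(E).\tag{4}$$

We use the following standard fact.

**(H)** Let $\nu_n$ be positive measures and $g\ge0$ a bounded function. If the Poisson integrals $\int\operatorname{Im}\zeta\,|t-\zeta|^{-2}d\nu_n(t)$ converge to those of $g(t)dt$ for a dense set of $\zeta$, then $\nu_n((-1,1))\to\int_{-1}^1g$.

Indeed, the measures $(1+t^2)^{-1}d\nu_n$ are bounded, and uniqueness in the Herglotz representation identifies their limit points on the compactified line.

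The quantities in (4) are the Poisson integrals of $B\mapsto\alpha^{-1}\mu_w(E+\alpha B)$ and of the similarly rescaled empirical spectral measure. Every subsequence has a further subsequence along which (4) holds almost surely for a countable dense set of $\zeta$. So (H) and (3) give the overlap law.

### 4.2. Proof of Lemma 1

**Claim 1.** *For any Hermitian $V$ and $\delta>0$, if $\|A_\delta^{-1/2}VA_\delta^{-1/2}\|\le1/2$, then*
$$\|A_\delta^{1/2}(D_n+V-E-\mathrm i\delta)^{-1}A_\delta^{1/2}\|\le5 .$$

*Proof.* Use $\|A_\delta^{1/2}G_0(E+\mathrm i\delta)A_\delta^{1/2}\|\le\sqrt2$ and a Neumann series. ∎

**Claim 2.** *If the entries are centered and $2p$-wise independent, with bounded moments of order $2p$, then for $\delta\ge\alpha$,*
$$\mathbb E\operatorname{Tr}(A_\delta^{-1/2}VA_\delta^{-1/2})^{2p}\le CL^{p+1}\,T\,(\varepsilon^2/\delta)^{p-1}.$$

*Proof.* Expand over closed walks of length $2p$. A walk contributes only if each of its edges is used at least twice, so it has at most $p+1$ vertices. By (2), summing over a vertex visited $d$ times costs at most $C(Ln\delta)\delta^{-d}$. Since $Ln\delta\ge1$, the total is at most $C(\varepsilon^2/n)^p\delta^{-2p}(Ln\delta)^{p+1}$. ∎

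**Claim 3.** *Let $m\le q$ and $\alpha\le\delta_1\le\dots\le\delta_m$. Let $R_l$ be deterministic diagonal matrices with $|R_l|\le CA_{\delta_l}^{-1}$. Put $v_0=v\in\{w,w'\}$ and $v_l=VR_lv_{l-1}$. Then*
$$\mathbb E\|A_{\delta_m}^{-1/2}v_{m-1}\|^2\le CL^m\prod_{l<m}\frac{\varepsilon^2}{\delta_l}.$$

*Proof.* Expand over closed walks $j_0,\dots,j_{2m}$ based at a root. The root is $i$ if $v=w$, and an additional vertex if $v=w'$. Give position $a$ the level $l(a)=\min\{a,2m-a\}$. A walk contributes only if every edge is used at least twice, and it then contributes at most
$$C\varepsilon^{2m-2}n^{-m}\prod_{a=1}^{2m-1}\big(|\lambda_{j_a}-E|+\delta_{l(a)}\big)^{-1}.$$
Define the level $l(j)$ of a non-root vertex $j$ as the smallest level at which it is visited. By (2), the walks with a given pattern of coincidences contribute at most
$$C\varepsilon^{2m-2}n^{-m}\,\delta_m^{-1}\prod_{l<m}\delta_l^{-2}\prod_{j\text{ non-root}}Ln\delta_{l(j)} .$$

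Let $0\le l\le m$. The edge through which a vertex of level greater than $l$ is first reached is used at least twice, and only during the middle $2(m-l)$ steps. These edges are distinct, so there are at most $m-l$ such vertices. As the numbers $Ln\delta_l\ge1$ increase with $l$, the last product is at most $\prod_{l=1}^mLn\delta_l$. ∎

*Case (i).* Write $A=A_\alpha$. By (2),
$$\mathbb E\|A^{-1/2}VA^{-1/2}\|_{HS}^2\le CTL^2,\qquad \alpha\,\mathbb E\|A^{-1}VA^{-1/2}\|_{HS}^2\le CTL .$$
Hence the event
$$\Omega_n=\big\{\|A^{-1/2}VA^{-1/2}\|^2\le\sqrt TL,\quad \alpha\|A^{-1}VA^{-1/2}\|^2\le\sqrt T\big\}$$
has high probability. On $\Omega_n$, a Neumann series gives $\|A^{1/2}G(z)A^{1/2}\|\le C$ for large $n$. Since $G-G_0=-G_0VG$, the quantity in Lemma 1 is at most
$$C\sqrt T\,\mathbb E\|A^{-1/2}v\|^2\le C\sqrt TL\to0 .$$

*Case (ii).* We expand the resolvent while moving the spectral parameter away from the real axis. Put
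$$h=\frac{\alpha}{\varepsilon^2L^q}\ge L^q\Theta^{2^{1-q}},\qquad\delta_1=\alpha,\qquad\delta_m=\varepsilon^2h^{2^{m-1}},\quad z_m=E+\mathrm i\delta_m\quad(2\le m\le q).$$
These scales increase, $\delta_q\ge\varepsilon^2L^{2q}\Theta$, and
$$\frac{\delta_m}{\alpha}\prod_{l<m}\frac{\varepsilon^2}{\delta_l}=L^{-2q}\qquad(2\le m\le q).\tag{5}$$
There is an event $\Omega_n$ of high probability on which
$$\|G(z_q)A_{\delta_q}^{1/2}\|\le C\delta_q^{-1/2}.\tag{6}$$
Indeed, if $\Theta=1+\varepsilon^{-2}$, then $\delta_q\ge1$ and (6) always holds. Otherwise Claim 2, with $p=q$ and $\delta=\delta_q$, gives the bound $CL^{q+1-2q(q-1)}\to0$, and Claim 1 yields (6).

Define $v_l$ as in Claim 3, with $R_1=G_0(z)$ and $R_m=G_0(z_m)$ for $m\ge2$. The matrix $U_m=1+(z-z_m)G(z)$ satisfies $G(z)=U_mG(z_m)$ and $\|U_m\|\le C\delta_m/\alpha$. The resolvent identity gives
$$G(z)v-G_0(z)v=-G(z)v_1,\qquad G(z)v_{m-1}=U_mR_mv_{m-1}-G(z)v_m\quad(2\le m<q).$$
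We bound the last term, $G(z)v_{q-1}=U_qG(z_q)v_{q-1}$, by (6). On $\Omega_n$, this yields
$$\|G(z)v-G_0(z)v\|\le\frac C\alpha\sum_{m=2}^q\delta_m^{1/2}\|A_{\delta_m}^{-1/2}v_{m-1}\| .$$
By Claim 3 and (5), the quantity in Lemma 1 is $O(L^{-q})$. This proves Lemma 1 and Theorem 1. ∎

## 5. Proof of Theorem 2

It suffices to treat $k=2q$. Multiplying $2q$-wise independent uniform signs by one common independent sign makes them $(2q+1)$-wise independent, and leaves them unchanged with probability $1/2$.

Fix $\kappa$ with $0<10\kappa<\min\{\kappa_0,\gamma,\beta-1+2\gamma\}$, and put
$$t=Tn^{-2\kappa},\qquad b^2=n^{m_*-3\kappa},\qquad K_0=1,\qquad K_r=\big\lceil t\,b^{2^{r+1-q}}\big\rceil\ \ (1\le r\le q),\qquad M=K_q .$$
Both $t$ and $b$ are positive powers of $n$, and
$$b^{2q-2}\le tn^{-\kappa},\qquad M\sim tb^2\ll n,\qquad K_1\ge n^{\beta_k-4\kappa},\qquad \sqrt{tK_r}\sim K_{r-1}\quad(r\ge2).\tag{7}$$
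For large $n$, the blocks
$$I_0=\{i\},\qquad I_r=\{\lfloor nE\rfloor+K_r+1,\dots,\lfloor nE\rfloor+2K_r\}\quad(1\le r\le q)$$
are disjoint subsets of $\{1,\dots,n\}$.

Let $B_r$, $1\le r\le q$, be $I_r\times I_{r-1}$ matrices of standard real Gaussian variables. Let $Y$ be a real symmetric $I_q\times I_q$ centered Gaussian matrix with $\mathbb EY_{jl}Y_{j'l'}=\delta_{jj'}\delta_{ll'}+\delta_{jl'}\delta_{lj'}$. All these matrices are independent. Let $\Xi=(B,Y)$ be the symmetric $n\times n$ matrix with blocks $B_r$, $B_r^{\mathsf T}$ and $Y$, and zeros elsewhere. The variables $\|B_r\|/\sqrt{K_r}$ and $\|Y\|/\sqrt M$ have bounded moments of all orders, and are at most $3$ with high probability [13].

Define a chain of unit vectors by
$$y_0=\mathbf e_i,\qquad \chi_r=\|B_ry_{r-1}\|,\qquad y_r=B_ry_{r-1}/\chi_r .$$
Then $y_r$ is uniform on the sphere of $\mathbb R^{I_r}$, and $\chi_r=\sqrt{K_r}+O_P(1)$. The group $\mathcal G=\prod_{r=0}^qO(K_r)$ acts by conjugation and preserves the law of $\Xi$. Below, "invariant" refers to this action.

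### 5.1. Hiding a rank one term

**Proposition 1.** *Let $\theta=O(b\sqrt M)$ be deterministic. There are an invariant event $\mathcal A$ of high probability and a symmetric $I_q\times I_q$ matrix $Z$, which is a $\mathcal G$-equivariant function of $\Xi$, with the following properties.*

1. *$Zy_q=0$, $\|Z\|\le4\sqrt M$, and $Z=0$ outside $\mathcal A$.*
2. *Let $\Xi^\star=(B,Z-\theta y_qy_q^{\mathsf T})$ on $\mathcal A$, and $\Xi^\star=\Xi$ elsewhere. Every invariant polynomial of degree at most $2q$ takes the same value at $\Xi^\star$ and at $\Xi$.*

*In particular, $\Xi^\star$ and $\Xi$ have the same joint moments up to order $2q$, and $|\operatorname{Tr}Z|\le|\operatorname{Tr}Y|+CM$.*

The assertion on moments follows from property 2 by averaging a monomial over $\mathcal G$, since both laws are invariant. The bound on $\operatorname{Tr}Z$ follows by applying property 2 to $\operatorname{Tr}Y$.

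Consider the path $0-1-\dots-q$ with a loop at $q$. A *cycle* $\omega=(r_1,\dots,r_p)$ is a closed walk on this graph, taken up to rotation and reflection. Writing $\Xi_{rr'}$ for the blocks of $\Xi$, put
$$P_\omega(\Xi)=\frac{\operatorname{Tr}(\Xi_{r_1r_2}\Xi_{r_2r_3}\cdots\Xi_{r_pr_1})}{\sqrt{K_{r_1}\cdots K_{r_p}}},\qquad F_\omega(\Xi)=\mathbb E'P_\omega(\Xi+\mathrm i\Xi'),\qquad K_\omega=\min_aK_{r_a},$$
where $\mathbb E'$ integrates an independent copy $\Xi'$. Thus $F_\omega$ is obtained from $P_\omega$ by replacing each monomial by its Wick product.

By the first fundamental theorem for orthogonal groups, invariant polynomials are spanned by complete contractions of indices (see [11]). Here these are the products of the $P_\omega$. Since $F_\omega-P_\omega$ is invariant and of lower degree, every invariant polynomial of degree at most $2q$ is a polynomial in the $F_\omega$ of length at most $2q$.

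If $\omega$ avoids the loop, then $F_\omega$ does not depend on $Y$. It therefore suffices to preserve $F_\omega$ for $\omega$ in the finite set $\mathcal C$ of cycles of length at most $2q$ that use the loop. **No cycle of $\mathcal C$ visits $0$**, because that would take $2q+1$ steps. Hence $K_\omega\ge K_1$ on $\mathcal C$.

Let $\mathrm D$ denote differentiation in $Y$, and define the symmetric matrix $\nabla F$ by $\mathrm DF[S]=\frac12\operatorname{Tr}(S\,\nabla F)$. For cycles of any fixed lengths and $m\ge1$, put
$$Q(\omega_0;\omega_1,\dots,\omega_m)=\mathrm D^mF_{\omega_0}[\nabla F_{\omega_1},\dots,\nabla F_{\omega_m}].$$

**Claim 4.** *We have*
$$\|Q(\omega_0;\omega_1,\dots,\omega_m)\|_{L^2}\le\frac{CK_{\omega_0}}{K_{\omega_1}\cdots K_{\omega_m}}.\tag{8}$$
*Moreover, there are constants $a_\omega\ge1$ such that, for $\omega,\omega'\in\mathcal C$,*
$$\frac{K_{\omega'}}{K_\omega}\,Q(\omega;\omega')=a_\omega\mathbf 1_{\omega=\omega'}+o_P(1).\tag{9}$$

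*Proof.* Represent $\omega$ by a polygon whose corners carry the labels $r_a$ and whose sides are the matrix factors. The expectation of a product of Wick products is the sum, over pairings with no pair inside a single Wick product, of the products of covariances [8, Chapter 3].

A derivative removes one factor from a Wick product and leaves the Wick product of the others. Also $(\nabla F)_{jl}=\operatorname{Var}(Y_{jl})\,\partial F/\partial Y_{jl}$. So each gradient in $Q$ pairs one side of $\omega_j$ with one side of $\omega_0$, again with the covariance as weight.

Consequently $\mathbb EQ$ and $\mathbb EQ^2$ are sums of boundedly many terms, indexed by gluings of one or two copies of the polygons $\omega_0,\dots,\omega_m$. In these gluings, sides are identified in pairs, labels are respected, and no two sides of one polygon are glued together. Each copy of the family is connected through its $\omega_0$. Summing over indices, a gluing has weight
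$$\prod_vK_{r(v)}^{1-d(v)/2},\tag{10}$$
where $v$ runs over the vertices of the resulting surface, $r(v)$ is the label of $v$, and $d(v)$ is its number of corners.

By Lemma 2 of the Appendix, a connected gluing has weight at most $(\min K_\omega)^2/\prod K_\omega$, where the minimum and the product run over its polygons. The gluings in $\mathbb EQ^2$ have at most two components. Hence $\mathbb EQ^2\le CK_{\omega_0}^4/\prod_{j=0}^mK_{\omega_j}^2$, which is (8).

Only connected gluings contribute to the variance, so the left side of (9) has variance at most $CK_\omega^{-2}\to0$. Its mean involves gluings of $\omega$ to $\omega'$. These exist only if both polygons carry the same labels, in which case $K_\omega=K_{\omega'}$. If every vertex has degree $2$, the weight is $1$ and the gluing is an isomorphism of labelled polygons, so $\omega=\omega'$. Otherwise the weight is at most $K_1^{-1/2}$. When $\omega=\omega'$, the identity gluing occurs, since $\omega$ uses the loop. This proves (9). ∎

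Let $\varrho=n^{-\kappa/2}$. For $\xi$ in the cube $[-\varrho,\varrho]^{\mathcal C}$, define
$$Y_\xi=Y+\sum_{\omega\in\mathcal C}\xi_\omega K_\omega\nabla F_\omega(\Xi),\qquad \widehat Y_\xi=\Pi Y_\xi\Pi-\theta y_qy_q^{\mathsf T},\qquad\Pi=1-y_qy_q^{\mathsf T}.$$

**Claim 5.** *With high probability, for all $\xi$ in the cube and all $\omega\in\mathcal C$,*
$$\|Y_\xi\|\le4\sqrt M,\qquad |F_\omega(B,\widehat Y_\xi)-F_\omega(B,Y_\xi)|\le Cn^{-\kappa}K_\omega .$$

*Proof.* Apply (8) with $m=2p$, with $\omega_0$ the loop repeated $2p$ times, and with all other cycles equal to $\omega$. This gives
$$\mathbb E\operatorname{Tr}(M^{-1/2}K_\omega\nabla F_\omega)^{2p}\le C_pM .$$
Taking $p$ large, we get $\|K_\omega\nabla F_\omega\|\le n^{\kappa/4}\sqrt M$ with high probability. The first bound follows.

For the second, distribute the normalization of $P_\omega$ by dividing each factor $\Xi_{rr'}$ by $(K_rK_{r'})^{1/4}$. The normalized factors $Y_\xi$ and $\widehat Y_\xi$ have norm $O(b)$. The normalized factors $B_r$, $r\ge2$, have norm $O((K_r/K_{r-1})^{1/4})=O(b^{1/4})$. The same bounds hold in every $L^p$ for the blocks of $\Xi'$.

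The difference $\widehat Y_\xi-Y_\xi$ has rank at most $2$. Replace the factors $Y_\xi$ by $\widehat Y_\xi$ one at a time inside $\mathbb E'P_\omega$, and bound each resulting trace by twice the product of the norms. If $\omega$ has $2j$ steps other than the loop, the total change is at most $Cb^{2q-3j/2}$. We compare this with $K_\omega$ using (7).

- If $j=0$, then $K_\omega\ge tb^2$ and $b^{2q}\le n^{-\kappa}tb^2$.
- If $j=1$, then $K_\omega=K_{q-1}\ge tb$ and $b^{2q-3/2}\le n^{-\kappa}tb$.
- If $j\ge2$, then $K_\omega\ge t$ and $b^{2q-3j/2}\le n^{-\kappa}t$. ∎

*Proof of Proposition 1.* Put
$$\Psi_\omega(\xi)=K_\omega^{-1}\big(F_\omega(B,\widehat Y_\xi)-F_\omega(B,Y)\big).$$
Expand the polynomial $\xi\mapsto F_\omega(B,Y_\xi)$ by Taylor's formula. Its linear terms are given by (9), and its higher terms are bounded by (8). Together with Claim 5, this yields
$$\sup_\xi|\Psi_\omega(\xi)-a_\omega\xi_\omega|=o_P(\varrho)+O_P(\varrho^2)+O_P(n^{-\kappa})=o_P(\varrho).$$
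With high probability, the continuous map $\xi\mapsto(\xi_\omega-\Psi_\omega(\xi)/a_\omega)_\omega$ thus sends the cube into itself. By Brouwer's theorem, $\Psi$ then has a zero in the cube.

Let $\mathcal A$ be the event that $\Psi$ has such a zero and that $\sup_\xi\|Y_\xi\|\le4\sqrt M$. On $\mathcal A$, take the lexicographically smallest zero $\xi$ and set $Z=\Pi Y_\xi\Pi$. The coefficients of the polynomial map $\Psi$ are invariant functions of $\Xi$. Hence $\mathcal A$ and $\xi$ are measurable and invariant, and $Z$ is equivariant. ∎

### 5.2. From Gaussian moments to signs

The event $\mathcal E=\{\max_{j,l}|\Xi^\star_{jl}|\le n^\kappa\}$ has probability $1-O(n^{-p})$ for every $p$. The required bound is clear for the Gaussian entries, and also for $\theta y_qy_q^{\mathsf T}$, since $\theta=O(M)$ and $y_q$ is uniform.

To treat $Z$, fix a unit vector $e\in\mathbb R^{I_q}$. By invariance, $\langle e,Ze\rangle$ has the law of $\langle o,Zo\rangle$, with $o$ uniform on the sphere and independent of $Z$. This function of $o$ is $8\sqrt M$-Lipschitz and has mean $\operatorname{Tr}Z/M$. By concentration on the sphere [13], it deviates from its mean by more than $u$ with probability at most $2e^{-cu^2}$. Polarization gives the bound for all entries.

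Conditionally on $\Xi$, let $\Sigma$ be a symmetric matrix of independent signs with means $n^{-\kappa}\mathbf 1_{\mathcal E}\,\Xi^\star_{jl}$. For a nonempty set $U$ of at most $2q$ positions $j\le l$, put $e_U=\mathbb E\prod_U\Sigma_{jl}$. Proposition 1 gives $\mathbb E\prod_U\Xi_{jl}^\star=0$. Since $|\Xi^\star_{jl}|\le|\Xi_{jl}|+Cn$, the Cauchy–Schwarz inequality yields $|e_U|\le n^C\,\mathbb P(\mathcal E^c)^{1/2}$. Hence $\sum_U|e_U|\to0$.

We remove these biases as in [1]. Let $\pi_U$ be the uniform law on the sign matrices whose product over $U$ is $-\operatorname{sgn}e_U$. Under $\pi_U$, every other nonempty product has mean zero. Therefore, under the law
$$\frac{\operatorname{Law}(\Sigma)+\sum_U|e_U|\,\pi_U}{1+\sum_U|e_U|},$$
all products of between $1$ and $2q$ distinct entries have mean zero. The entries are thus uniform and exactly $2q$-wise independent.

We take this law for $[x_{jl}]$, coupled so that $[x_{jl}]=\Sigma$ with high probability. From now on we work on the intersection of this event with $\mathcal A\cap\mathcal E$.

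### 5.3. An approximate eigenvector

Put $N=\Sigma-\mathbb E[\Sigma\mid\Xi]$ and $\Lambda=\operatorname{diag}(j-nE)$. Then
$$H:=n(D_n^\varepsilon-E)=\Lambda+\sqrt t\,\Xi^\star+\sqrt T\,N=\Lambda+J+W,$$
where
$$J=\sqrt t\Big(\sum_{r=2}^q\chi_r(y_ry_{r-1}^{\mathsf T}+y_{r-1}y_r^{\mathsf T})-\theta y_qy_q^{\mathsf T}\Big),\qquad W=\sqrt T\,N+\sqrt t\,\widetilde\Xi .$$
The blocks of $\widetilde\Xi$ are $B_1$, the matrices $\widetilde B_r=B_r(1-y_{r-1}y_{r-1}^{\mathsf T})$ for $r\ge2$, their transposes, and $Z$.

We now choose $\theta$ so that $\Lambda+J$ nearly has a kernel. For $r\ge1$, the entries of $\Lambda$ on $I_r$ lie in $[K_r,2K_r]$, and their harmonic mean $d_r$ satisfies $d_r\sim K_r/\log2$. Let $p_r\in\mathbb R^{I_r}$ solve $\Lambda p_r=d_ry_r$. Then
$$\|p_r\|\le2,\qquad\langle y_r,p_r\rangle=1+O_P(K_r^{-1/2}).$$
With $g_r=\sqrt{tK_r}$, define deterministic numbers by $c_0=0$, $c_1=1$ and
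$$g_rc_{r-1}+d_rc_r+g_{r+1}c_{r+1}=0\quad(1\le r<q),\qquad\sqrt t\,\theta=d_q+g_qc_{q-1}/c_q .\tag{11}$$
By (7), $c_r\to(-1/\log2)^{r-1}$ and $\sqrt t\,\theta\sim M/\log2$. Thus $\theta=O(b\sqrt M)$, as Proposition 1 requires. Also $\|Jy_r\|=O_P(K_r)$.

Let $\psi_0=\sum_{r=1}^qc_rp_r$. By (11), the vector $(\Lambda+J)\psi_0$ would vanish if we replaced $\langle y_r,p_r\rangle$ by $1$ and $\chi_r$ by $\sqrt{K_r}$. Therefore
$$\|(\Lambda+J)\psi_0\|=O_P(\sqrt M)=O_P(T),\tag{12}$$
where the last step uses $b^2\le t$.

To take $W$ into account, put $\Gamma=Tn^\kappa$ and $A=|\Lambda|+\Gamma$. Note that $\operatorname{Tr}A^{-1}\le C\log n$.

**Claim 6.** *For $1\le r,r'\le q$,*
$$\|A^{-1/2}WA^{-1/2}\|=o_P(1),\qquad\|A^{-1/2}Wp_r\|^2=O_P(T\log n),\qquad\langle p_r,Wp_{r'}\rangle=O_P(\sqrt T).$$

*Proof.* Given $\Xi$, the entries of $N$ are independent, centered and bounded. The first estimate for $\sqrt TN$ follows from Claim 2, with $\alpha=\delta=\Gamma/n$ and $p$ large. The other two follow by computing conditional second moments.

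We turn to $\sqrt t\,\widetilde\Xi$. We have $A\ge K_r$ on $I_r$, and $A_{ii}\ge cn$. The bounds on the norms of the blocks give
$$\|A^{-1/2}\sqrt t\,\widetilde\Xi A^{-1/2}\|=O_P(\sqrt{t/K_1})=o_P(1).$$
They also show that $\widetilde B_{r+1}p_r$, $Zp_q$ and $B_1^{\mathsf T}p_1$ contribute $O_P(t)$ to the second estimate.

For $r\ge2$, given $y_{r-1}$, the Gaussian matrix $\widetilde B_r$ is independent of $B_ry_{r-1}$, and hence of $p_r$. Thus
$$\mathbb E\|\widetilde B_r^{\mathsf T}p_r\|^2\le4K_{r-1},\qquad\mathbb E\langle p_r,\widetilde B_rp_{r-1}\rangle^2\le16 .$$

Only $\langle p_q,Zp_q\rangle$ remains. Given $y_q$, the law of $Z$ is invariant under orthogonal maps fixing $y_q$, and $Zy_q=0$. So this term has the law of $\|\Pi p_q\|^2\langle o,Zo\rangle$, where, given $(y_q,Z)$, the vector $o$ is uniform on the sphere of $y_q^\perp\subset\mathbb R^{I_q}$. By Proposition 1,
$$\mathbb E\langle o,Zo\rangle^2=\frac{\mathbb E[(\operatorname{Tr}Z)^2+2\operatorname{Tr}Z^2]}{M^2-1}=O(1).\qquad∎$$

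Define
$$\phi=(\Lambda+W-\mathrm i\Gamma)^{-1}W\psi_0,\qquad\psi=\psi_0-\phi,\qquad\mathbf s=\Sigma\mathbf e_i .$$

**Claim 7.** *We have $\|\psi\|=O_P(1)$, $\|H\psi\|=O_P(\Gamma)$ and $\langle\mathbf s,\psi\rangle=(1+o_P(1))\,n^{-\kappa}\sqrt{K_1}$.*

*Proof.* Claims 1 and 6 give $\|A^{1/2}\phi\|^2=O_P(T\log n)$, so $\|\phi\|=o_P(1)$. By definition of $\phi$,
$$H\psi=(\Lambda+J)\psi_0-\mathrm i\Gamma\phi-J\phi .$$
With scalar products linear in the second variable, Claim 6 also gives
$$d_r\langle y_r,\phi\rangle=\langle p_r,\Lambda\phi\rangle=\langle p_r,W\psi_0\rangle-\langle A^{-1/2}Wp_r,A^{1/2}\phi\rangle+\mathrm i\Gamma\langle p_r,\phi\rangle=O_P(\Gamma).$$
Hence $\|J\phi\|\le\sum_r\|Jy_r\|\,|\langle y_r,\phi\rangle|=O_P(\Gamma)$. With (12), this bounds $H\psi$.

Since $\mathbf s=n^{-\kappa}\chi_1y_1+N\mathbf e_i$, we have
$$\langle\mathbf s,\psi_0\rangle=n^{-\kappa}\chi_1\langle y_1,p_1\rangle+O_P(1).$$
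The entries of $\mathbf s$ are signs, so
$$|\langle\mathbf s,\phi\rangle|^2\le\operatorname{Tr}A^{-1}\,\|A^{1/2}\phi\|^2=O_P(T\log^2n).$$
This is negligible compared with $n^{-2\kappa}K_1\ge n^{\beta_k-6\kappa}$. ∎

### 5.4. The weight of the window

Let $\nu$ be the spectral measure of $H$ in the vector $\mathbf s$, and let $K=n^\beta$. We have
$$|\langle\mathbf s,\psi\rangle|\le\|(H+\mathrm i\Gamma)^{-1}\mathbf s\|\,\|(H-\mathrm i\Gamma)\psi\| .$$
So Claim 7 shows that, with high probability,
$$\int\frac{\Gamma^2}{\lambda^2+\Gamma^2}\,d\nu(\lambda)\ge n^{\beta_k-7\kappa}.\tag{13}$$

Put $K_+=n^{\beta_k+\kappa}$. Theorem 1(ii) applies at the scale $K_+/n$, where (4) gives $\int K_+(\lambda^2+K_+^2)^{-1}d\nu=O_P(1)$. Therefore
$$\int_{|\lambda|\ge K}\frac{\Gamma^2\,d\nu}{\lambda^2+\Gamma^2}\le\frac{2\Gamma^2K_+^2}{K^2}\int\frac{d\nu}{\lambda^2+K_+^2}=O_P\big(n^{\beta_k+3\kappa-2(\beta-1+2\gamma)}\big).$$
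By the choice of $\kappa$, this is negligible in (13). Hence $\nu((-K,K))\ge\frac12n^{\beta_k-7\kappa}$ with high probability.

It remains to count the eigenvalues. Since $K\ge\Gamma$, the first estimate of Claim 6 also holds with $|\Lambda|+K$ in place of $A$. By Claim 1, with high probability,
$$|\operatorname{Tr}(\Lambda+W-\mathrm iK)^{-1}|\le5\operatorname{Tr}(|\Lambda|+K)^{-1}\le C\log n .$$
So $\Lambda+W$ has at most $CK\log n$ eigenvalues in $(-K,K)$. The same holds for $H$, because $J$ has rank at most $q$. Now (3) gives, with high probability,
$$S_n\ge c\,\frac{\nu((-K,K))}{K\log n}\ge n^{\beta_k-\beta-8\kappa}.$$

Finally, $\|N\|=O_P(\sqrt n)$ by the standard bound for independent bounded centered entries [13], and $\|\Xi^\star\|=O_P(b\sqrt M)$. Thus
$$\|X_n\|=O_P(1+n^{m_*-\gamma-5\kappa}).\tag{14}$$
As $m_*\le2\gamma$, we get $\|\varepsilon X_n\|\to0$ in probability. This proves Theorem 2. ∎

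### 5.5. Proof of Remark 3

Suppose that $\|X_n\|=O_P(1)$. Then Theorem 1(ii) and (4) hold with $\varepsilon^{-1}$ in place of $\varepsilon^{-2}$ in $\Theta$. Indeed, that term was used only for (6). If $\delta_q\ge\varepsilon L^{2q}$, then
$$\|A_{\delta_q}^{-1/2}VA_{\delta_q}^{-1/2}\|\le L^{-2q}\|X_n\|=o_P(1),$$
and Claim 1 gives (6).

Conversely, run the construction above with $m_*=\min\{\gamma,(1-2\gamma)/(q-1)\}$. The relations (7) still hold, and (14) gives $\|X_n\|=O_P(1)$. In Subsection 5.4, use the version of (4) just obtained. ∎

## 6. Proof of Theorem 3

Let $\xi_0,\dots,\xi_n$ and the diagonal entries $x_{jj}$ be independent uniform signs. With $\operatorname{sgn}0=1$, put, for distinct $j,l\ne i$,
$$x_{jl}=\xi_0\xi_j\xi_l,\qquad x_{ij}=x_{ji}=\xi_0\xi_i\xi_j\operatorname{sgn}(\lambda_j-E).$$
A nonempty product of distinct off-diagonal entries has mean zero unless its graph has an even number of edges and all degrees even. This requires at least four edges, so the entries are $3$-wise independent. The estimates below hold uniformly in all the signs.

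Conjugate by $\operatorname{diag}(\xi_1,\dots,\xi_n)$, which does not change $S_n$. Put
$$v=n^{-1/2}(1)_{j\ne i},\qquad v'=n^{-1/2}(\operatorname{sgn}(\lambda_j-E))_{j\ne i}.$$
The off-diagonal part of column $i$ is $\varepsilon\xi_0v'$. Removing row and column $i$ leaves $H'=D'+\xi_0\sqrt T\,vv^{\mathsf T}$, where $D'$ is diagonal and $|D'_{jj}-\lambda_j|\le2\sqrt T/n\ll\alpha$. The full matrix is thus diagonal up to rank $3$, and $\operatorname{Card}\mathcal J_n\sim2n\alpha$. Moreover, (3) holds with $v'$ in place of $w$.

Let $z=E+\alpha\zeta$ and $R=(D'-z)^{-1}$. Comparing sums with integrals, with an error $O((1+\sqrt T)/(n\alpha))$, gives
$$\langle v,Rv\rangle=\langle v',Rv'\rangle=\mathrm i\pi+o(1),\qquad\langle v,Rv'\rangle=\int_{-1/2}^{1/2}\frac{\operatorname{sgn}u}{u-\alpha\zeta}\,du+o(1)=2L+O(1).$$
By the rank one resolvent formula,
$$(H'-z)^{-1}v'=R\big(v'-(1+o(1))c_nv\big),\qquad c_n=\frac{2\xi_0\sqrt T\,L}{1+\mathrm i\pi\xi_0\sqrt T}.$$
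In particular, $F:=\langle v',(H'-z)^{-1}v'\rangle$ satisfies $|F|\le CL(1+|c_n|)\le CL^2$, so $\varepsilon^2F\to0$.

By the Schur complement formula, the $i$-th coordinate of $G(z)v'$ is $O(\varepsilon|F|)=o(1+|c_n|)$. The other coordinates form the vector $(1+O(\varepsilon^2|F|))(H'-z)^{-1}v'$. Hence
$$\operatorname{Im}z\,\|G(z)v'\|^2=\int\big(1+|c_n|^2-2\operatorname{Re}c_n\operatorname{sgn}u\big)\frac{\operatorname{Im}\zeta}{|u-\zeta|^2}\,du+o(1+|c_n|^2).$$
Divide by $1+|c_n|^2$, and apply (H) along subsequences on which $\operatorname{Re}c_n/(1+|c_n|^2)$ converges. The odd term integrates to zero on $(-1,1)$, so
$$\mu_{v'}((E-\alpha,E+\alpha))\sim2\alpha(1+|c_n|^2).$$
Since $|c_n|^2=4TL^2/(1+\pi^2T)$, the theorem follows from (3). ∎

## 7. Appendix

We prove the estimate used in Claim 4. When all the $K_r$ are equal, it is the usual bound by the Euler characteristic.

**Lemma 2.** *Let $1\le K_0\le\dots\le K_q$. Glue polygons with labelled corners into a connected closed surface, respecting the labels and never gluing two sides of the same polygon. For a polygon $\omega$, let $K_\omega$ be the smallest $K_r$ over its labels. Then, with the notation of (10),*
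$$\prod_vK_{r(v)}^{1-d(v)/2}\cdot\prod_\omega K_\omega\le\big(\min_\omega K_\omega\big)^2 .$$

*Proof.* Let $r_0$ be the smallest label present, and put
$$e_r=\sum_{v:\,r(v)\ge r}\Big(1-\frac{d(v)}2\Big)+\operatorname{Card}\{\omega:\text{all labels of }\omega\text{ are at least }r\}.$$
The left side equals $K_{r_0}^{e_{r_0}}\prod_{r>r_0}(K_r/K_{r-1})^{e_r}$. Here $e_{r_0}$ is the Euler characteristic of the surface, so $e_{r_0}\le2$. It suffices to show that $e_r\le0$ for $r>r_0$.

Call a polygon *high* if all its labels are at least $r$. Every vertex has degree at least $2$, since each side is glued to another polygon. The vertices outside the high polygons therefore contribute nonpositively to $e_r$.

Let $\mathcal K$ be a connected component of the union of the closed high polygons. Its vertices and polygons contribute $\chi(\mathcal K)-h/2$ to $e_r$, where $h$ counts the half-edges at vertices of $\mathcal K$ whose edge is not in $\mathcal K$. As a proper subcomplex of a connected closed surface, $\mathcal K$ has no second homology modulo $2$. Since it is connected, $\chi(\mathcal K)\le1$.

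By connectedness of the surface, some polygon that is not high shares a side with $\mathcal K$. It has a corner of label less than $r$, which lies outside $\mathcal K$. Follow its boundary from the shared side to that corner, in both directions. Each of the two arcs contains a side with exactly one end in $\mathcal K$. These two sides are not glued together, so they give different edges. Thus $h\ge2$, and every component contributes nonpositively. ∎
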